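\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\tD}{\tilde{\bm{D}}}
\newcommand{\tA}{\tilde{\bm{A}}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gY}{\mathcal{Y}}
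\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\alg}{alg}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\begin{frontmatter}

\title{Complete Control of Graph Convolutional Network Features by Smoothness Control Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Baker, Hauck and Wang [arXiv:2410.14604] show that shifting the input of ReLU or leaky ReLU along the dominant eigenvector of a graph controls one number per channel of a graph convolutional network (GCN): the ratio between its smooth and non-smooth components. We prove that the same shifts, spread over several layers, can control the entire output. (1) With four hidden channels per output channel and weights fixed in advance, the shifts alone reach, up to a positive factor, every output of every GCN of the same depth. On any connected graph with $n$ nodes, depth $n^4$ suffices for every input and depth $n$ for almost every input. (2) The same conclusion holds at every depth $L\ge2$ for frozen Gaussian weights of polynomial width. (3) For leaky ReLU, an invertible message-passing matrix, and almost all inputs and $d\times d$ weights, the reachable set has dimension exactly $d\min\{L,n\}$. For invertible message passing, we also determine the exact range of the normalized Dirichlet energy of these outputs in settings (1) and (2), for almost every input.
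\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Consider a connected undirected graph with node set $V=\{1,\dots,n\}$, $n\ge2$, adjacency matrix $\bm A$ and degree matrix $\bm D$. Put $\tA=\bm A+\bm I$, $\tD=\bm D+\bm I$ and
$$
\mG=\tD^{-1/2}\tA\tD^{-1/2}.
$$
The eigenspace $\gM$ of $\mG$ for the eigenvalue $1$ is spanned by the positive unit vector $\bm e=\tD^{1/2}\one/\|\tD^{1/2}\one\|$. We study the graph convolutional network (GCN) \cite{kipf} equipped with the \emph{smoothness control term} (SCT) of Wang, Baker, Hauck and Wang \cite{wang}:
\begin{equation}\label{eq:model}
\mH^l=\sigma\big(\mW^l\mH^{l-1}\mG+\bm\alpha^l\bm e^\top\big),\qquad l=1,\dots,L.
\end{equation}
Here $\mH^l\in\R^{d_l\times n}$, $\mW^l\in\R^{d_l\times d_{l-1}}$ and $\bm\alpha^l\in\R^{d_l}$. The activation $\sigma(t)=\max\{t,at\}$ is ReLU for $a=0$ and leaky ReLU for $0<a<1$. We call the rows of $\mH^l$ channels.

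When the weights are not too large, the features of a deep GCN approach $\gM$ \cite{oono,cai}. This is known as {\bf\emph{over-smoothing}}. Since features can approach $\gM$ merely by shrinking, Cai and Wang \cite{cai} advocate the normalized Dirichlet energy as the measure of smoothness, and leave its analysis open. Wang et al.\ \cite{wang} study a related quantity, the cosine $s$ of the angle between a channel and $\gM$. They find the exact range of $s$ as the SCT of one layer varies.

That result concerns a single number. It does not say how the non-smooth component is distributed over the frequencies of the graph, and one layer may have little influence on this. For example, on a path there is an input for which a leaky ReLU layer attains every $s\in[0,1)$, while the normalized Dirichlet energy stays $O(a^{-2}n^{-2})$ (Proposition~\ref{prop:path}). We therefore ask what the SCTs of all layers can achieve together when the weights are left untouched.

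\subsection{Our Contribution}
We show that the SCTs alone can produce, up to scale, {\bf\emph{every output that training all parameters of an arbitrarily wide network could produce}}. We call this property complete control.
\begin{itemize}
\item For ReLU and leaky ReLU, we give explicit weights with four hidden channels per output channel that yield complete control on every connected graph and for every input. For almost every input, the product of width and depth is optimal up to a constant factor. See Section~\ref{sec:narrow}.

\item Special weights are not needed if the network is wide. Frozen Gaussian weights yield complete control at every depth $L\ge2$. The required width depends neither on the depth nor on how close together the node features are. See Section~\ref{sec:random}.

\item We deduce the achievable values of the normalized Dirichlet energy. For leaky ReLU and almost every input, all Fourier coefficients at nonzero eigenvalues of $\mG$ can be prescribed simultaneously, up to scale. See Section~\ref{sec:implications}.

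\item For leaky ReLU and almost all weights of any width, we compute the exact dimension of the reachable set. This also gives complete control of one output channel with two hidden channels, and we show that one is not enough. See Section~\ref{sec:generic}.
\end{itemize}

\subsection{Additional Related Works}
Scale-invariant collapse is known for linear networks \cite{roth,chen} and for nonlinear networks with nonnegative weights \cite{zhang}. Di Giovanni et al.\ \cite{digiovanni} show that, in residual models, the weights can drive the normalized Dirichlet energy to either end of the spectrum. These works describe limits of the dynamics rather than reachable sets.

Color refinement governs which nodes a message-passing network can distinguish \cite{morris,xu,geerts}, and our feasible set is the version of this principle for \eqref{eq:model}. One channel can simulate color refinement if the activation is analytic and not a polynomial \cite{bravo}. We need to produce prescribed values, with a piecewise linear activation and frozen weights. Accumulating the output over many narrow layers is a familiar device \cite{kidger}, as is enlarging a tangent space one step at a time in control theory \cite{sontag}. The additional difficulty here is that $\mG$, which may be singular, acts after every step.

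The closest work to Section~\ref{sec:random} is that of Williams et al.\ \cite{williams}. They prove universal approximation for random perceptrons with learned biases, by switching off all but a suitable subnetwork; see \cite{giannou} for related results on normalization layers. That argument is approximate, uses very large widths, and requires an activation that vanishes on a half-line. Ours is exact up to scale, has polynomial width, and includes leaky ReLU.

\subsection{Notation and Organization}
\noindent{\bf Notation.}
Vectors in $\R^n$ are viewed as functions on $V$. We write $\one_S$ for the indicator of $S\subseteq V$, and $\xi+t$ for $\xi+t\one$. We put $\vol S=\sum_{u\in S}\tilde D_{uu}$. The eigenvalues of $\mG$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$, and $r$ is its rank. ``Almost every'' refers to Lebesgue measure.

\medskip
\noindent{\bf Organization.}
Section~\ref{sec:prelim} recalls the one-layer theory, and Section~\ref{sec:feasible} identifies the outputs that could possibly be reached. Section~\ref{sec:control} shows that the SCTs reach all of them. Section~\ref{sec:generic} treats generic weights. All proofs are in the appendix.

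\section{Preliminaries and Existing Results}\label{sec:prelim}
\subsection{Two Notions of Normalized Smoothness}
For a nonzero channel $h\in\R^n$, the normalized smoothness \cite{wang} and the normalized Dirichlet energy \cite{cai} are
$$
s(h)=\frac{|\langle h,\bm e\rangle|}{\|h\|},\qquad R(h)=\frac{\langle h,(\bm I-\mG)h\rangle}{\|h\|^2},
$$
and $s(0)=1$ by convention. Expanding $h$ in eigenvectors shows that the pairs $(s,R)$ attained by nonzero vectors are exactly those with
\begin{equation}\label{eq:region}
0\le s\le1,\qquad(1-\lambda_2)(1-s^2)\le R\le(1-\lambda_n)(1-s^2).
\end{equation}
Thus $s$ says little about $R$ when the spectral gap is small.

\subsection{The Existing Theory of Smoothness Control}
\begin{proposition}[\cite{wang}]\label{prop:old}
Let $z\in\R^n\setminus\gM$, and let $S$ be the set of nodes at which $\tD^{-1/2}z$ is largest. As $\alpha$ runs over $\R$, the range of $s(\sigma(z-\alpha\bm e))$ is $[\sqrt{\vol S/\vol V},1]$ for ReLU and $[0,1)$ for leaky ReLU.
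\end{proposition}

It is also shown in \cite{wang} that $\sigma$ does not increase the distance to $\gM$. For fixed weights and input, the distance of each output channel to $\gM$ is therefore bounded uniformly in the SCTs. This is why we consider outputs up to a positive factor, which affects neither $s$ nor $R$.

\section{Feasible Outputs: An Algebraic Description}\label{sec:feasible}
Let $\mP=\tD^{-1}\tA$ and $\mX^l=\mH^l\tD^{-1/2}$, and let $x_i^l\in\R^n$ be the $i$th row of $\mX^l$. Since $\sigma$ is positively homogeneous, \eqref{eq:model} is equivalent to
\begin{equation}\label{eq:x}
x^l_i=\sigma\Big(\sum_jW^l_{ij}\,\mP x^{l-1}_j+b^l_i\Big),\qquad b^l_i=\alpha_i^l/\sqrt{\vol V}.
\end{equation}
The matrix $\mP$ is similar to $\mG$, fixes $\one$, and is self-adjoint for the inner product $f^\top\tD g$. Let $\Pi$ be the orthogonal projection onto $\im\mP$ for this inner product. Then $\mP\Pi=\mP$, and $\mP$ is invertible on $\im\mP$.

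A set $\mathcal S\subseteq\R^n$ \emph{separates} nodes $u,v$ if $f_u\ne f_v$ for some $f\in\mathcal S$. Let $\alg\mathcal S$ be the space of vectors that take equal values on any two nodes not separated by $\mathcal S$. For a single vector $\xi$, the space $\alg\xi$ is spanned by the indicators of the sublevel sets $\{\xi<t\}$. We call $\xi$ \emph{separating} if $\im\mP\subseteq\alg\xi$. Given the input, define
$$
\gV_0=\spn\{\one,x^0_1,\dots,x^0_{d_0}\},\qquad \gU_l=\mP\gV_{l-1},\qquad \gV_l=\alg\gU_l,
$$
and let $\gF_L=\tD^{1/2}\sigma(\gU_L)$.

\begin{proposition}\label{prop:feasible}
For all widths, weights and SCTs, every channel of $\mH^L$ lies in $\gF_L$. For almost every input and all $L\ge2$, we have $\gU_L=\im\mP$ and $\gF_L=\sigma(\im\mG)$.
\end{proposition}

\begin{definition}
Weights $\mW^1,\dots,\mW^L$ with $d_L=k$ give \emph{complete control} at the input $\mH^0$ if every $k\times n$ matrix with rows in $\gF_L$ equals $c\mH^L$ for some $c>0$ and some $\bm\alpha^1,\dots,\bm\alpha^L$.
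\end{definition}

By Proposition~\ref{prop:feasible}, no larger set of targets is possible. Counting parameters gives a necessary condition.

\begin{proposition}\label{prop:count}
Complete control requires $d_1+\dots+d_L\ge k\dim\gU_L-1$.
\end{proposition}

\section{Controlling the Entire Output}\label{sec:control}
In this section $0\le a<1$, so both activations are covered.

\subsection{Narrow Networks with Fixed Weights}\label{sec:narrow}
Our first main result needs no assumption on the spectrum of the graph or on the input.

\begin{theorem}[Fixed weights]\label{thm:narrow}
Let $k,p\ge1$ be integers and $d=4kp$. There are $\bm c\in\{\pm1\}^d$, $\mW\in\R^{d\times d}$ and $\mW^{\rm out}\in\R^{k\times d}$, depending only on $a,k,p$, such that the weights
$$
\mW^1=\bm c\bm w^\top,\qquad\mW^2=\dots=\mW^{L-1}=\mW,\qquad\mW^L=\mW^{\rm out}
$$
have the following properties on every connected graph.
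\begin{enumerate}
\item[(i)] For every input, every $\bm w\in\R^{d_0}$ outside a finite union of hyperplanes through the origin, and every $L\ge n^4$, they give complete control.
\item[(ii)] For every $\bm w\ne0$, almost every input, and every $L\ge\max\{2,1+(r-1)/p\}$, they give complete control.
\end{enumerate}
\end{theorem}

The vector $\bm w$ only reduces the input to one channel. A Gaussian $\bm w$ works almost surely, and $\bm w=1$ always works when $d_0=1$. In (ii) we can take $d(L-1)=4kp\lceil(r-1)/p\rceil$ when $r\ge2$. Proposition~\ref{prop:count} requires $d(L-1)\ge k(r-1)-1$ for any fixed weights of hidden width $d$. The trade-off between width and depth is thus optimal up to a factor of four and rounding.

The proof pairs up channels so that their nonlinear parts cancel. A small mismatch between the two shifts leaves a small multiple of the indicator of a sublevel set. These indicators accumulate over the layers and break ties between nodes. In the end, subtracting a second copy of the network removes everything else.

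\subsection{Wide Networks with Random Weights}\label{sec:random}
Our second main result is that complete control already holds at random initialization, with only one more layer than Proposition~\ref{prop:old} uses.

\begin{theorem}[Random weights]\label{thm:random}
There is an absolute constant $C$ with the following property. Fix any connected graph, any input and any $L\ge2$. Let $d_1=\dots=d_{L-1}=d\ge3$ and $d_L=k$, where
$$
\frac{d}{\log^2d}\ge\frac{Ck^2n^4}{(1-a)^2}.
$$
If all weights are independent standard Gaussians, then they give complete control with probability at least $1-1/d$.
\end{theorem}

By homogeneity, each layer may have its own positive variance. A single draw of the weights serves all targets.

\subsection{Implications for Normalized Smoothness}\label{sec:implications}
On a complete graph $\im\mG=\gM$ and there is nothing to control, so we exclude that case.

\begin{corollary}\label{cor:range}
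Suppose that the graph is not complete, that $\gU_L=\im\mP$, and that the weights give complete control. Adjusting only the SCTs achieves the following, independently in each output channel.
\begin{enumerate}
\item[(i)] For leaky ReLU, the orthogonal projection of the channel onto $\im\mG$ can be any vector of $\im\mG$, up to a positive factor. Moreover, $R$ attains every value in $[0,1]$.
\item[(ii)] For leaky ReLU and invertible $\mG$, the pair $(s,R)$ ranges over the whole region \eqref{eq:region}. In particular, $R$ has range $[0,1-\lambda_n]$.
\item[(iii)] For ReLU and invertible $\mG$, the ranges of $s$ and $R$ are, respectively,
$$
\Big[\sqrt{\min\nolimits_u\tilde D_{uu}/\vol V},\,1\Big]\qquad\text{and}\qquad\Big[0,\,1-1/\max\nolimits_u\tilde D_{uu}\Big].
$$
\end{enumerate}
\end{corollary}

In (iii), the input-dependent lower limit of Proposition~\ref{prop:old} is replaced by the smallest value that any nonnegative vector has.

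\section{How Many Degrees of Freedom the Control Terms Provide}\label{sec:generic}
We now turn to square weight matrices of any size, as in \cite{wang}, and consider all channels at once. In this generality complete control can fail.

\begin{proposition}\label{prop:path}
Consider the path with $n\ge5$ nodes and a network with $d_0=\dots=d_L=1$.
\begin{enumerate}
\item[(i)] For almost every increasing input $x^0$, no weights give complete control at any depth $L\ge2$.
\item[(ii)] If $x^0=(1,\dots,n)$, $L=1$ and $a>0$, then every nonzero output has $R\le4/\big(a^2(n-2)(n-3)\big)$.
\end{enumerate}
\end{proposition}

For the input in (ii) we have $\gV_1=\R^n$, so $\gU_L=\im\mP$ for $L\ge2$. The networks of Section~\ref{sec:control} therefore attain every $R\in[0,1]$ from it.

A local form of control does hold for almost all weights: each layer adds $d$ degrees of freedom until none are left.

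\begin{theorem}[Generic weights]\label{thm:generic}
Let $0<a<1$. If $\mG$ is singular, exclude a finite set of values of $a$ that depends only on the graph. Let $d_0=\dots=d_L=d$. For almost every $(\mH^0,\mW^1,\dots,\mW^L)$, the outputs $\mH^L$ obtained by varying the SCTs form a finite union of polyhedra of dimension exactly
$$
d\min\{L,r\}.
$$
In particular, for invertible $\mG$ this set has interior points in $\R^{d\times n}$ if and only if $L\ge n$.
\end{theorem}

\begin{corollary}\label{cor:two}
Let $a$ be as in Theorem~\ref{thm:generic}, $\bm w\ne0$ and $L\ge\max\{2,r\}$. For almost every input, the weights $\mW^1=(1,1)^\top\bm w^\top$, $\mW^2=\dots=\mW^{L-1}=\bm I_2$ and $\mW^L=(1,-1)$ give complete control.
\end{corollary}

By Proposition~\ref{prop:path}, width two cannot be reduced in general.

\section{Concluding Remarks}
The SCT was designed to adjust one ratio per channel. We have shown that over several layers it can determine the whole output direction, subject only to the constraints that bind every GCN. These are existence results. As in Proposition~\ref{prop:old}, the parameters depend on the input, and we do not claim that gradient descent finds them. We also give no bound on the factor $c$ or on the precision required. The smallest sufficient width for ReLU, which lies between two and four, remains open, and we do not expect the exponent in Theorem~\ref{thm:random} to be sharp.

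\appendix

\section{Proofs in Section~\ref{sec:feasible}}
\begin{proof}[Proof of Proposition~\ref{prop:feasible}]
If the rows of $\mX^{l-1}$ lie in $\gV_{l-1}$, then the arguments of $\sigma$ in \eqref{eq:x} lie in $\gU_l$, because $\one\in\gU_l$. Hence the rows of $\mX^l$ lie in $\sigma(\gU_l)\subseteq\gV_l$. Induction gives the first claim.

The non-separating elements of $\im\mP$ lie in finitely many proper subspaces of $\im\mP$, and $\mP^l$ maps $\R^n$ onto $\im\mP$. Consequently,
\begin{equation}\label{eq:sep}
\text{for almost every $x$, the vectors $\mP^lx$, $l\ge1$, are all separating.}
\end{equation}
So $\gV_1\supseteq\im\mP$ for almost every input. Whenever $\gV_l\supseteq\im\mP$, we get $\gU_{l+1}=\im\mP$ and $\gV_{l+1}\supseteq\im\mP$. Finally, $\tD^{1/2}$ commutes with $\sigma$ and maps $\im\mP$ onto $\im\mG$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
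The output $\mX^L$ is a piecewise affine function, with finitely many pieces, of $\nu=d_1+\dots+d_L$ parameters. Its positive multiples thus lie in finitely many subspaces of dimension at most $\nu+1$. Under complete control these subspaces cover the entrywise positive elements of $(\gU_L)^k$, which form a nonempty open subset of $(\gU_L)^k$.
\end{proof}

\section{Proofs in Section~\ref{sec:control}}
\subsection{Fixed Weights}
\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Put $x=\sum_jw_jx^0_j$. For $\bm w$ outside finitely many hyperplanes through the origin, $\mP x$ separates the same pairs of nodes as $\gU_1$, so $\alg(\mP x)=\gV_1$. We assume this in (i).

\emph{Step 1: the network.} A \emph{block} has $2p$ channels $f_1,g_1,\dots,f_p,g_p$, updated by
$$
f_i^l=\sigma(\zeta^l+\beta_i^l),\qquad g_i^l=\sigma(-\zeta^l+\tilde\beta_i^l),
$$
$$
\zeta^1=\mP x,\qquad\zeta^{l+1}=\frac1{p(1+a)}\sum_{i=1}^p\mP(f_i^l-g_i^l),
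$$
where $\beta_i^l,\tilde\beta_i^l$ are the free shifts in \eqref{eq:x}. Each output channel has two blocks of its own, with signals $\zeta^l$ and $\hat\zeta^l$, and equals $\sigma(\zeta^L-\hat\zeta^L+b)$. This defines $\bm c$, $\mW$ and $\mW^{\rm out}$.

Let $\gY_l$ be the set of all vectors $\zeta^l+t$, over all $t\in\R$ and all earlier shifts. It suffices to show that $\gY_L-\gY_L$ contains a neighborhood of $0$ in $\gU_L$. Indeed, given $\tau_1,\dots,\tau_k\in\gU_L$, the output channels can then be made equal to $\sigma(\epsilon\tau_i)=\epsilon\sigma(\tau_i)$ for one small $\epsilon>0$.

\emph{Step 2: one layer.} If $|\epsilon|<\min_u|\xi_u-t|$, then checking the cases $\xi_u>t$ and $\xi_u<t$ gives
$$
\sigma(\xi-t)-\sigma(t+\epsilon-\xi)=(1+a)(\xi-t)-a\epsilon-(1-a)\epsilon\,\one_{\{\xi<t\}}.
$$
Let $\xi\in\gY_l$, let $t_1,\dots,t_p$ differ from all entries of $\xi$, and put $S_i=\{\xi<t_i\}$. The identity shows that
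\begin{equation}\label{eq:kick}
\mP\Big(\xi'+\sum_{i=1}^p\eta_i\one_{S_i}\Big)\in\gY_{l+1}
\end{equation}
for all $\xi'\in\gY_l$ near $\xi$ and all $\eta\in\R^p$ near $0$.

\emph{Step 3: accumulating directions.} We construct subspaces $\gT_l$ with $\one\in\gT_l\subseteq\im\mP$, such that $\gY_l$ contains a nonempty relatively open subset $O_l$ of $\mP^lx+\gT_l$. Start with $\gT_1=\R\one$. Given $\gT_l$, put
$$
\gB_l=\alg(\{\mP^lx\}\cup\gT_l),
$$
and note that $\gT_l\subseteq\Pi\gB_l$. If $\gB_l$ separates $u$ and $v$, the affine function $\xi\mapsto\xi_u-\xi_v$ is not identically zero on $\mP^lx+\gT_l$. Hence some $\xi\in O_l$ has $\alg\xi=\gB_l$. The vectors $\Pi\one_S$, over the sublevel sets $S$ of $\xi$, span $\Pi\gB_l$. We can therefore choose sublevel sets $S_1,\dots,S_p$, with repetition allowed, such that
$$
\gT_{l+1}:=\mP\big(\gT_l+\spn\{\Pi\one_{S_1},\dots,\Pi\one_{S_p}\}\big)
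$$
satisfies
\begin{equation}\label{eq:growth}
\dim\gT_{l+1}=\min\{\dim\gT_l+p,\ \dim\Pi\gB_l\}.
\end{equation}
The expression in \eqref{eq:kick} is an affine surjection from $(\mP^lx+\gT_l)\times\R^p$ onto $\mP^{l+1}x+\gT_{l+1}$, hence an open map. This provides $O_{l+1}$.

Since $O_L-O_L$ is a neighborhood of $0$ in $\gT_L$, it remains to prove $\gU_L\subseteq\gT_L$. In case (ii), \eqref{eq:sep} gives $\Pi\gB_l=\im\mP$ for all $l$. Then \eqref{eq:growth} gives $\gT_L=\im\mP$ once $1+p(L-1)\ge r$, which proves (ii).

\emph{Step 4: a long pause forces periodicity.} In case (i) the growth in \eqref{eq:growth} might stop and later resume. Call $l$ \emph{idle} if $\Pi\gB_l=\gT_l$. For idle $l$ we have
$$
\mP^lx\in\gT_l,\qquad\gB_l=\alg\gT_l,\qquad\gT_{l+1}=\mP\gT_l.
$$
By \eqref{eq:growth}, at most $n-1$ indices are not idle. So $\{1,\dots,n^4\}$ contains $n^3$ consecutive idle indices, starting at some $l_0$.

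Call a pair $\{u,v\}$ \emph{tied} if $(\mP^{2j}f)_u=(\mP^{2j}f)_v$ for all $f\in\gT_{l_0}$ and $j\ge0$. For each other pair, choose $f\in\gT_{l_0}$ for which
$$
j\mapsto(\mP^{2j}f)_u-(\mP^{2j}f)_v
$$
is not identically zero. Since $f\in\im\mP$, this sequence has the form $\sum_\mu c_\mu\mu^j$, where $\mu$ runs over the distinct positive values of $\lambda_i^2$. By Rolle's theorem, a nonzero real exponential sum with at most $n$ terms has at most $n-1$ real zeros. Hence there is an integer $0\le j\le\binom n2(n-1)$ at which none of the chosen sequences vanishes.

Put $m=l_0+2j$. Both $m$ and $m+1$ are idle, since $2j+1\le n(n-1)^2+1<n^3$. Every pair not separated by $\gT_m=\mP^{2j}\gT_{l_0}$ is tied, so it is not separated by $\mP^2\gT_m$ either. Thus $\mP^2\gT_m\subseteq\gB_m$. Applying $\Pi$ and comparing dimensions yields $\mP^2\gT_m=\gT_m$.

\emph{Step 5: the periodic spaces contain every feasible direction.} For $l\ge1$, let $\gT^*_l$ be $\gT_m$ if $l-m$ is even and $\gT_{m+1}$ otherwise. By Step 4,
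$$
\mP\gT^*_l=\gT^*_{l+1},\qquad\mP\alg\gT^*_l=\mP\,\Pi\alg\gT^*_l=\gT^*_{l+1}.
$$
We have $\mP^{m-1}(\mP x)\in\gT_m=\mP^{m-1}\gT^*_1$, and $\mP$ is injective on $\im\mP$. So $\mP x\in\gT_1^*$ and $\gV_1=\alg(\mP x)\subseteq\alg\gT^*_1$. By induction, $\gU_l\subseteq\gT^*_l$ and $\gV_l\subseteq\alg\gT^*_l$ for all $l\ge2$. Finally, $\gT_{l+1}\supseteq\mP\gT_l$ for every $l$, so for $L\ge n^4\ge m$ we obtain
$$
\gT_L\supseteq\mP^{L-m}\gT_m=\gT^*_L\supseteq\gU_L.
$$
This proves (i).
\end{proof}

\subsection{Random Weights}
We first show that a sum of curves covers the points deep inside its convex hull. The counting step is the standard proof of the Shapley--Folkman lemma \cite{starr}. We carry it out continuously so that Brouwer's theorem removes the rounding error.

\begin{lemma}\label{lem:round}
Let $\gE$ be a normed space of dimension $N$. Let $\gamma_1,\dots,\gamma_d:\R\to\gE$ be continuous with $\|\gamma_j\|\le\Lambda$, and let $B_1,\dots,B_d\subset\R$ be finite. If $\sum_j\conv\gamma_j(B_j)$ contains the closed ball of radius $\rho>2\Lambda N$ about $0$, then $\sum_j\gamma_j(\R)$ contains a neighborhood of $0$.
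\end{lemma}

\begin{proof}
Let $\Delta$ be the product of the probability simplices on $B_1,\dots,B_d$, and let $A\theta=\sum_j\sum_{b\in B_j}\theta_{jb}\gamma_j(b)$. Consider the fibers $\Delta_y=\Delta\cap A^{-1}(y)$ for $\|y\|\le\rho$, which are nonempty polytopes.

The direction of any edge of any fiber is the intersection of $\ker A$ with the direction space of a face of $\Delta$. There are finitely many such lines, so some linear functional is nonzero on each of them. It has a unique minimizer $\theta(y)$ on each $\Delta_y$, which is a vertex. By Hoffman's theorem \cite{hoffman}, nonempty polyhedra with a fixed constraint matrix depend Lipschitz continuously, in Hausdorff distance, on the right-hand side. Together with uniqueness and compactness, this makes $\theta(y)$ continuous.

The fiber is defined by $\theta\ge0$ and $d+N$ equations, so a vertex has at most $d+N$ nonzero coordinates. Thus all but at most $N$ of the $d$ probability vectors in $\theta(y)$ are point masses. The continuous map
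$$
\Gamma(y)=\sum_j\gamma_j\Big(\sum_{b\in B_j}\theta_{jb}(y)\,b\Big)
$$
therefore satisfies $\|\Gamma(y)-y\|\le2\Lambda N$. If $\|z\|\le\rho-2\Lambda N$, then $y\mapsto z+y-\Gamma(y)$ maps the ball of radius $\rho$ into itself. At a fixed point, $\Gamma(y)=z$.
\end{proof}

The next lemma measures functions in the Lipschitz norm of the point set itself, which removes any dependence on its geometry. The comparison with one-dimensional projections is in the spirit of \cite{carriere}.

\begin{lemma}\label{lem:random}
Let $Y$ be a set of at most $n$ points in a Euclidean space, and let $d$ be as in Theorem~\ref{thm:random}. Let $w_j$ in that space and $v_j\in\R^k$, $1\le j\le d$, be independent standard Gaussian vectors. With probability at least $1-1/d$, every sufficiently small function $Y\to\R^k$ equals, up to an additive constant,
$$
y\mapsto\sum_{j=1}^dv_j\,\sigma(\langle w_j,y\rangle+b_j)\qquad\text{for some }b\in\R^d.
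$$
\end{lemma}

\begin{proof}
We may assume $|Y|\ge2$. Let $\gE$ be the space of functions $Y\to\R^k$ modulo constants, normed by the largest Lipschitz constant of the $k$ coordinates. Its dimension is at most $kn$. A functional on $\gE$ is a tuple $\phi=(\phi_1,\dots,\phi_k)$ of functionals on scalar functions modulo constants, and $\|\phi\|=\sum_q\|\phi_q\|$. Put $\ell_j(y)=\langle w_j,y\rangle$ and $B_j=-\ell_j(Y)$. In $\gE$ we have
$$
\gamma_j(b):=v_j\,\sigma(\ell_j+b)=\tfrac{1+a}2\,v_j\ell_j+\tfrac{1-a}2\,v_j|\ell_j+b|.
$$

\emph{Truncation.} Let $\Omega_j$ be the event that $\|v_j\|_\infty$ and the Lipschitz constant of $\ell_j$ on $Y$ are both at most $3\sqrt{\log d}$. It fails with probability at most $(2k+n^2)d^{-9/2}\le d^{-3}$. We condition on all the $\Omega_j$, at a cost of $d^{-2}$ in probability. The pairs $(w_j,v_j)$ remain independent, identically distributed and invariant under $v_j\mapsto-v_j$. Both $\gamma_j(b)$ and $v_j|\ell_j+b|$ now have norm at most $\Lambda=9\log d$.

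Fix $\phi$ with $\|\phi\|=1$, and define
$$
g_j=\max_{b\in B_j}\phi(v_j|\ell_j+b|),\qquad X_j(\phi)=\max_{b\in B_j}\phi(\gamma_j(b))=\tfrac{1+a}2\phi(v_j\ell_j)+\tfrac{1-a}2g_j.
$$
At the largest and smallest $b\in B_j$, the function $|\ell_j+b|$ equals $\ell_j$ and $-\ell_j$ modulo constants. Hence $g_j\ge|\phi(v_j\ell_j)|$, and so $|X_j|\le g_j\le\Lambda$. By symmetry, $\mu:=\E X_j=\frac{1-a}2\E g_j$.

\emph{A lower bound on $\mu$.} Choose $q_0$ and a $1$-Lipschitz $f:Y\to\R$ with $\phi_{q_0}(f)\ge1/k$. Before conditioning, $\phi(v_jf)$ is a centered Gaussian with standard deviation at least $1/k$. So $|\phi(v_jf)|\ge1/(2k)$ with probability at least $0.6$. Independently, with probability at least $1-\binom n2\sqrt{2/\pi}\,n^{-2}\ge0.6$,
$$
|\ell_j(y)-\ell_j(y')|\ge n^{-2}\|y-y'\|\qquad\text{for all }y,y'\in Y.
$$
After conditioning, both events hold with probability at least $0.36-d^{-3}\ge1/3$.

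On the second event, $f$ is an $n^2$-Lipschitz function of $\ell_j$. Interpolating linearly, with constant tails, gives
$$
f=\text{const}+\sum_{b\in B_j}\kappa_b|\ell_j+b|,\qquad|\kappa_b|\le n^2,
$$
where $2\kappa_b$ is the jump in slope at $-b$. On both events, therefore, $\max_{b\in B_j}|\phi(v_j|\ell_j+b|)|\ge1/(2kn^3)$. The values of $g_j$ at $v_j$ and at $-v_j$ are nonnegative, and the larger of them is this maximum. Hence $\E g_j\ge1/(12kn^3)$ and
$$
\mu\ge\mu_0:=\frac{1-a}{24kn^3}.
$$

\emph{Uniformity in $\phi$.} We have $\E X_j^2\le\Lambda\E g_j=2\Lambda\mu/(1-a)$ and $|X_j-\mu|\le2\Lambda$. Bernstein's inequality gives
$$
\Pr\Big[\sum_jX_j(\phi)\le\frac{d\mu}2\Big]\le\exp\Big(-\frac{(1-a)d\mu}{20\Lambda}\Big)\le\exp\Big(-\frac{(1-a)^2d}{4320\,kn^3\log d}\Big).
$$
The dual unit sphere has a $\mu_0/(4\Lambda)$-net of size at most $(12\Lambda/\mu_0)^{kn}$, which is at most $d^{kn}$ for large $C$. By a union bound, again for large $C$, we have $\sum_jX_j(\phi)\ge d\mu_0/2$ on the whole net with probability at least $1-d^{-2}$. Each $X_j$ is $\Lambda$-Lipschitz in $\phi$, so in that case $\sum_jX_j(\phi)\ge d\mu_0/4$ for every unit $\phi$.

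The function $\sum_jX_j$ is the support function of $\sum_j\conv\gamma_j(B_j)$. This set thus contains the ball of radius $d\mu_0/4$, which exceeds $2\Lambda kn$ for large $C$. Lemma~\ref{lem:round} applies, and the total failure probability is at most $2d^{-2}\le1/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
We first choose the shifts in layers $l\le L-2$ so that, almost surely, $\one$ and the rows of $\mX^l$ span $\gV_l$. This holds for $l=0$ by definition. If it holds for $l-1$, then each $\xi_i=\sum_jW^l_{ij}\mP x_j^{l-1}$ almost surely separates the same pairs as $\gU_l$. So $\alg\xi_i=\gV_l$. By piecewise linear interpolation, $\gV_l$ is spanned by $\one$ and the vectors $\sigma(\xi_i-t)$, where $t$ runs over the entries of $\xi_i$. Going through the channels in order, take the smallest such $t$ that enlarges the current span, or $t=0$ once the span is $\gV_l$. Since $d\ge n$, we reach $\gV_l$.

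These choices depend only on $\mW^1,\dots,\mW^{L-2}$, on which we now condition. Let $Y$ be the set of columns of $\mX^{L-2}\mP^\top$. Two nodes have the same column exactly when $\gU_{L-1}$ does not separate them, so scalar functions on $Y$ correspond to elements of $\gV_{L-1}$. Apply Lemma~\ref{lem:random} to the rows $w_j$ of $\mW^{L-1}$ and the columns $v_j$ of $\mW^L$. With probability at least $1-1/d$, the matrix $\mW^L\mX^{L-1}$ can be any small element of $(\gV_{L-1})^k$, up to a constant in each row. The last shifts remove these constants. The argument of $\sigma$ in layer $L$ thus covers a neighborhood of $0$ in $(\gU_L)^k$, and homogeneity finishes the proof.
\end{proof}

\subsection{Normalized Smoothness}
\begin{proof}[Proof of Corollary~\ref{cor:range}]
Each channel can be any element of $\sigma(\im\mG)$, up to a positive factor.

(i) Given $y\in\im\mG$, minimize the strongly convex function $\frac12\langle z,\sigma(z)\rangle-\langle y,z\rangle$ over $z\in\im\mG$. Its gradient is $\sigma(z)-y$. At the minimizer this is orthogonal to $\im\mG$, so $\sigma(z)$ projects to $y$.

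A connected graph that is not complete has an induced path on three nodes. The corresponding principal submatrix of $\tA$ has the eigenvalue $1-\sqrt2$, so $\lambda_n<0$ and $r\ge2$. Take for $y$ an eigenvector for $\lambda_n$. Then $h=\sigma(z)\in y+\ker\mG$ has $\langle h,\mG h\rangle<0$, that is, $R(h)>1$. The set $\sigma(\im\mG\setminus\{0\})$ is connected, avoids $0$, and contains both $h$ and $\bm e$. As $R(\bm e)=0$, all values in $[0,1]$ occur.

(ii) Here $\sigma(\im\mG)=\R^n$.

(iii) Here $\sigma(\im\mG)$ is the nonnegative orthant. A nonnegative unit vector $h$ satisfies
$$
\langle h,\bm e\rangle\ge\min_ue_u,\qquad\langle h,\mG h\rangle\ge\sum_uh_u^2/\tilde D_{uu}\ge1/\max_u\tilde D_{uu}.
$$
Each bound is attained at a coordinate vector. The other endpoints are attained at $\bm e$, and connectedness gives the values in between.
\end{proof}

\section{Proofs in Section~\ref{sec:generic}}
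\begin{proof}[Proof of Proposition~\ref{prop:path}]
(i) On a path, $\mP$ maps monotone vectors to monotone vectors. So do scalar multiplication, shifts and $\sigma$. Hence $x^L$ is monotone. For almost every input, however, $\sigma(\gU_L)$ contains $\mP\one_{\{3\}}=\frac13\one_{\{2,3,4\}}$, which is not monotone.

(ii) A zero weight gives $R=0$. Otherwise we may rescale so that the output is $h=\tD^{1/2}y$ with $y=\sigma(\pm\mP x^0+b)$, where $\mP x^0=(\frac32,2,3,\dots,n-1,n-\frac12)$. Then
$$
\langle h,(\bm I-\mG)h\rangle=\sum_{u<n}(y_{u+1}-y_u)^2\le n-1.
$$
Interior nodes satisfy $|y_u-y_v|\ge a|u-v|$, so
$$
\|h\|^2\ge3\sum_{u=2}^{n-1}y_u^2\ge\frac3{2(n-2)}\sum_{u,v=2}^{n-1}(y_u-y_v)^2\ge\frac{a^2(n-1)(n-2)(n-3)}4.
$$
Dividing gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\mZ^l$ be the matrix of arguments of $\sigma$ in \eqref{eq:x}. It lies in $\gE=\R^d\otimes\im\mP$. Leaky ReLU is a piecewise linear homeomorphism, so it suffices to find the dimension of the set of values of $\mZ^L$. This set is a piecewise affine image of $\R^{dL}$ in $\gE$. It is therefore a finite union of polyhedra of dimension at most $d\min\{L,r\}$.

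\emph{The excluded slopes.} For $S\subseteq V$, let $M_S$ be the restriction of $\Pi(\bm I-(1-a)\operatorname{diag}\one_S)$ to $\im\mP$. It is positive definite for the inner product $f^\top\tD g$. Put
$$
q_S=M_S^{-1}\one=\one+(1-a)M_S^{-1}\Pi\one_S.
$$
We need the following property:
\begin{equation}\label{eq:span}
\spn\{q_S:S\text{ a sublevel set of }\xi\}=\im\mP\quad\text{for every separating }\xi.
\end{equation}
Since $q_\emptyset=\one$, it suffices that the vectors $M_S^{-1}\Pi\one_S$ span $\im\mP$. If $\mP$ is invertible they equal $a^{-1}\one_S$, and they do. In general they are rational functions of $a$ whose values $\Pi\one_S$ at $a=1$ span $\im\mP$. So they span for all but finitely many $a$. There are finitely many chains of subsets of $V$, so \eqref{eq:span} holds outside a finite set of slopes.

\emph{Sign patterns.} A pattern is a family of sets $S^l_j\subseteq V$, one for each layer $l$ and channel $j$. Let $M^l$ act on $\gE$ by $M_{S_j^l}$ in row $j$. Put $K^l=\mW^l\otimes\mP$ and $\gC=\R^d\otimes\one$. We assume that the weights are invertible. Then $M^l$ and $K^l$ are invertible on $\gE$, and $K^l\gC=\gC$. Define
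$$
\begin{aligned}
N_1&=K^1\mX^0,&N_{l+1}&=K^{l+1}M^lN_l,\\
\gT_1&=\gC,&\gT_{l+1}&=K^{l+1}(M^l\gT_l+\gC).
\end{aligned}
$$
Say that given shifts \emph{realize} the pattern in layer $l$ if $\mZ^l$ has no zero entry and $S_j^l$ is the set where its $j$th row is negative. In that case $\mZ^{l+1}=K^{l+1}M^l\mZ^l+b^{l+1}\otimes\one$. Realization is an open condition. So if some shifts realize the pattern in all layers before $l$, then the values of $\mZ^l$ over such shifts fill a nonempty open subset of $N_l+\gT_l$.

\emph{Genericity.} Let $\delta_1,\dots,\delta_d$ be the standard basis of $\R^d$. We claim that, for almost all inputs and weights, the following hold for each of the finitely many patterns and all $l,j$.
\begin{enumerate}
\item[(a)] Every row of $N_l$ is separating.
\item[(b)] If $\gT_l+\spn\{\delta_i\otimes q_{S^l_i}:i<j\}$ is a proper subspace of $\gE$, then it does not contain $\delta_j\otimes\im\mP$.
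\end{enumerate}
Property (a) holds because $\mX^0\mapsto N_l$ is a linear map onto $\gE$. For (b), apply $(\mW^l)^{-1}\otimes\bm I$. This turns $\gT_l$ into a space that does not depend on $\mW^l$, and $\delta_i$ into the $i$th column $\omega_i$ of $(\mW^l)^{-1}$. Fix the earlier weights and $\omega_1,\dots,\omega_{j-1}$. The vectors $\omega_j$ for which $\omega_j\otimes\im\mP$ lies in a given proper subspace of $\gE$ form a proper subspace of $\R^d$. Matrix inversion preserves null sets, so Fubini's theorem proves (b).

\emph{Induction.} We have $\dim\gT_1=d$. Suppose that a pattern is realized before layer $l<r$ and that $\dim\gT_l=dl$. By (a), we can choose a corresponding value of $\mZ^l$ all of whose rows are separating. For $j=1,\dots,d$ in turn, (b) and \eqref{eq:span} provide a sublevel set $S^l_j$ of row $j$ with
$$
\delta_j\otimes q_{S^l_j}\notin\gT_l+\spn\{\delta_i\otimes q_{S_i^l}:i<j\}.
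$$
Changing $b^l$ realizes these sets in layer $l$. The vectors $\delta_j\otimes q_{S_j^l}$ span $(M^l)^{-1}\gC$, so
$$
\dim\gT_{l+1}=\dim\big(\gT_l+(M^l)^{-1}\gC\big)=d(l+1).
$$
Once $\gT_l=\gE$, any realized pattern gives $\gT_{l+1}=\gE$. Hence the dimension $d\min\{L,r\}$ is attained.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
For $d=1$, property (b) is automatic. The preceding proof thus applies to the weights $W^l=1$ and almost every scalar input, hence to $\bm w^\top\mX^0$ for almost every $\mX^0$. For $L\ge r$, the attainable values of $\mP x^{L-1}+b$ contain a nonempty open subset $O$ of $\im\mP$. The two hidden channels run two copies of this network with independent shifts. The argument of $\sigma$ in the last layer therefore covers $O-O$, a neighborhood of $0$ in $\im\mP$. Homogeneity gives complete control.
\end{proof}

\end{document}
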